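# How fast can Gaussian envelopes bracket the moments of a distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin, Chouzenoux and Elvira bound the moments of an unnormalized density by enclosing it between the maximum of $M$ Gaussian minorants and the minimum of $M$ Gaussian majorants. In dimension $d$ their implementation uses fixed covariances, for which the classical approximation order is $M^{-2/d}$. We ask how much is gained when every Gaussian has its own covariance.

We consider densities $e^{-\phi}$ that lie between two Gaussians, with $\nabla\phi$ locally Lipschitz, and such that some point is on no line along which $\phi$ is quadratic. For $d\ge2$ we prove that the two envelopes must share the dimension between them: for some integer $1\le a\le d-1$, their errors are at least of order $M^{-2/a}$ and $M^{-2/(d-a)}$. Every such pair of orders is attained by a real-analytic, strongly log-concave and log-smooth density. The fastest possible order for the gap in this class is therefore exactly $M^{-2/\lceil d/2\rceil}$.

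For generic smooth densities, the number $d$ in the exponent can be lowered by at most $\sqrt{6d}$. For $d\ge10$ we construct a density for which a reduction by $\frac12\sqrt{6d}-O(1)$ survives all $C^4$-small perturbations supported in a given ball. For logistic posteriors with a Gaussian prior and spanning features, no reduction is possible. These results count Gaussians, not the cost of integrating their envelopes.

## 1. Introduction and Problem Statement

### 1.1. Introduction

An integral is certified once its integrand has been enclosed between two functions that can be integrated. Evans and Swartz [2] use piecewise polynomials for this purpose. Martin, Chouzenoux and Elvira [1] use envelopes of tangent Gaussians and prove convergence in dimension one. Their multidimensional construction allows the curvature matrices to depend on the tangency point [1, Assumption 3]. To obtain power diagrams, they then take these matrices constant [1, Assumption 4].

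The constant case is well understood. Building on Gruber's work on circumscribed polytopes [3], Gaubert, McEneaney and Qu [4] obtained the order $M^{-2/d}$ for one-sided approximation of a $C^2$ function by $M$ quadratics with a common Hessian, under a strict semiconvexity condition. Query lower bounds for normalizing constants, such as [5], concern worst-case targets and local information. They do not cover Gaussian minorants and majorants, each of which constrains the target on the whole space.

With free curvature, one envelope can converge much faster. The half-quadratic bounds of Geman and Reynolds [6], and the logistic bound of Jaakkola and Jordan [7], express a concave function of $|x|^2$ as the minimum of a one-parameter family of quadratics. This works in any dimension. A certificate needs both envelopes, however. To our knowledge, the extent to which both can be accelerated on the same target has not been determined.

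### 1.2. Problem Statement

A *quadratic* is a polynomial of degree at most two. A *Gaussian* is a function $e^{-Q}$, where $Q$ is a quadratic with positive definite Hessian. Let $f$ be a nonzero polynomial on $\mathbb R^d$, and let

$$\mathcal I=\int_{\mathbb R^d} f(x)\pi(x)\,dx,\qquad \pi=e^{-\phi}.$$

**Assumption 1.** The gradient of $\phi$ is locally Lipschitz, and $\pi$ lies between two Gaussians.

This covers the targets of [1] whose curvature matrices are locally bounded. Convexity is not required.

Given Gaussians $e^{-Q_m}\le\pi\le e^{-q_m}$ for $1\le m\le M$, set $\underline C=\max_m e^{-Q_m}$ and $\overline C=\min_m e^{-q_m}$. Then

$$\int (f^+\underline C-f^-\overline C)\ \le\ \mathcal I\ \le\ \int (f^+\overline C-f^-\underline C),$$

and this interval has length $\int|f|(\overline C-\underline C)$. Taking infima over all admissible Gaussians, tangent or not, we define

$$\underline E_M=\inf\int|f|(\pi-\underline C),\qquad \overline E_M=\inf\int|f|(\overline C-\pi),\qquad G_M=\underline E_M+\overline E_M .$$

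No rule for choosing $M$ tangency points and their curvatures gives a gap below $G_M$.

A potential such as $|x|^2+(1+x_1^2)^{1/2}$ poses a one-dimensional problem in every dimension. To exclude such cases, call a full line in $\mathbb R^d$ a *Gaussian line* if the restriction of $\phi$ to it is a quadratic.

**Assumption 2.** At least one point of $\mathbb R^d$ lies on no Gaussian line.

For $d=1$, this only says that $\pi$ is not Gaussian. Throughout, $c$ and $C$ denote positive constants that may depend on $d$, $f$ and $\phi$, but not on $M$. The symbol $\asymp$ denotes equality up to such constants.

### 1.3. Paper Contributions and Outline

Section 2 attaches two integers to a target, one for each envelope. Section 3 uses them to prove $G_M\ge cM^{-2/\lceil d/2\rceil}$ for every individual target satisfying Assumptions 1 and 2 (Theorem 1).

Section 4 shows that this bound, and the trade-off behind it, are sharp (Theorem 2). On the targets constructed there, a gap $\varepsilon$ requires of order $\varepsilon^{-\lceil d/2\rceil/2}$ Gaussians, against $\varepsilon^{-d/2}$ with constant curvature.

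Section 5 shows that the largest reduction of the dimension that is stable under perturbation has order $\sqrt d$ (Theorem 3). Section 6 treats the logistic targets of [1].

We use several standard tools: bump perturbations [8], random quantizers [9], Moreau envelopes [11], and the dimension count for linear spaces on a hypersurface [12]. Theorem 3(ii) also relies on a theorem of Hochster and Laksov [13].

## 2. Contact dimensions of a target

### 2.1. Introduction

Suppose that Assumption 1 holds. By Rademacher's theorem, $\nabla\phi$ has a derivative $H(t)$ at almost every $t$. At such a point,

$$R_t(h):=\phi(t+h)-\phi(t)-\nabla\phi(t)^\top h-\tfrac12h^\top H(t)h=o(|h|^2).$$

Let $\underline r(t)$ be the least codimension of a linear subspace on the whole of which $R_t\le0$. Define $\overline r(t)$ in the same way with $R_t\ge0$.

On a compact set where $H$ is continuous, the sublevel sets of $\underline r$ and $\overline r$ are closed, since Grassmannians are compact. Both functions are thus measurable by Lusin's theorem. The *contact dimensions* of $\phi$ are the integers

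$$\underline\rho=\operatorname*{ess\,sup}_t\ \underline r(t),\qquad \overline\rho=\operatorname*{ess\,sup}_t\ \overline r(t).$$

### 2.2. Preliminary lemmas

**Lemma 1.** Let continuous functions $\phi_n$ converge locally uniformly to $\phi$, and let $t_n\to t$. If each $\phi_n$ has a Gaussian line through $t_n$, then $\phi$ has a Gaussian line through $t$.

*Proof.* The unit directions of the lines converge along a subsequence, and a pointwise limit of univariate quadratics is a quadratic. ∎

**Lemma 2.** Under Assumptions 1 and 2, we have $\underline\rho\ge1$, $\overline\rho\ge1$ and $\underline\rho+\overline\rho\ge d$.

*Proof.* Suppose that $\underline\rho=0$. Then $R_t(h)\le0$ for almost every $t$ and every $h$. For fixed $h$, convolve this inequality in $t$ with a nonnegative mollifier. Since $H$ is also the distributional Hessian, the mollified function satisfies the same inequality at every point. Its cubic Taylor term is then nonpositive and odd, hence zero. Every mollification of $\phi$ is therefore a quadratic, and so is $\phi$. This contradicts Assumption 2. The proof for $\overline\rho$ is the same.

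By Lemma 1, the points that lie on no Gaussian line form a nonempty open set. Let $t$ be such a point at which $H(t)$ exists. If $R_t\le0$ on a subspace $V$ and $R_t\ge0$ on a subspace $V'$, then $\phi$ is a quadratic on $t+(V\cap V')$. Hence $V\cap V'=\{0\}$, which gives $\underline r(t)+\overline r(t)\ge d$. ∎

The next lemma limits the region that one Gaussian can approximate well. It needs no bound on the curvature of that Gaussian.

**Lemma 3.** Let $\nabla\phi$ be locally Lipschitz, and suppose that $r:=\underline\rho\ge1$. There are a compact set $S$ of positive measure and constants $\delta_0\in(0,1]$ and $C$ with the following properties.

(i) On the $\delta_0$-neighborhood of $S$, the function $f$ has constant sign and is bounded away from zero.

(ii) For every quadratic $Q\ge\phi$ and every $\delta\in(0,\delta_0]$, the set

$$S(Q,\delta)=\Big\{x\in S:\ \min_{|y-x|\le\delta}(Q-\phi)(y)\le\delta^2\Big\}$$

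has measure at most $C\delta^r$.

*Proof.* By the theorems of Lusin and Egorov, there is a compact set $S_0\subset\{\underline r=r,\ f\ne0\}$ of positive measure on which $H$ is continuous and $R_t(h)=o(|h|^2)$ holds uniformly in $t$.

**Step 1: $r$ eigenvalues stay away from zero.** We claim that there are $c_0>0$ and $\delta_0\in(0,1]$ with the following property. If $x\in S_0$, if $Q\ge\phi$ has Hessian $A$, and if $(Q-\phi)(y)\le\delta_0^2$ for some $y$ with $|y-x|\le\delta_0$, then $A-H(x)$ has at least $r$ eigenvalues in $[c_0,\infty)$.

Otherwise, take counterexamples $x_n,y_n,Q_n$ with $c_0=\delta_0=1/n$. There is a subspace $V_n$ of dimension $d-r+1$ on which $h^\top(A_n-H(x_n))h\le|h|^2/n$. Let $p_n$ be the projection of $\nabla Q_n(y_n)$ onto $V_n$. From $\phi\le Q_n$ we get

$$(\forall h\in V_n)\qquad \phi(y_n+h)-\phi(y_n)-\tfrac12h^\top H(x_n)h\ \le\ \frac1{n^2}+p_n^\top h+\frac{|h|^2}{2n}.$$

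Taking $h=-p_n/|p_n|$ when $p_n\neq0$ shows that $(p_n)$ is bounded. Along a subsequence, $x_n\to x\in S_0$, $V_n\to V$ and $p_n\to p$. Therefore $R_x(h)\le(p-\nabla\phi(x))^\top h$ on $V$. As $R_x(h)=o(|h|)$, this linear form vanishes on $V$. Hence $\underline r(x)\le r-1$, a contradiction.

Under the hypotheses of the claim, every unit vector $h$ satisfies

$$h^\top Ah=Q(y+h)+Q(y-h)-2Q(y)\ge\phi(y+h)+\phi(y-h)-2\phi(y)-2 .$$

Thus we also have $A-H(x)\succeq-LI$, with $L>0$ independent of $Q$ and $x$.

**Step 2: slicing.** Put $\eta=c_0/544$. Let $S$ be the intersection of $S_0$ with a small closed ball around one of its density points. We choose the ball so that

$$\|H(x)-H(x')\|\le\eta,\qquad |R_x(h)|\le\eta|h|^2\qquad(x,x'\in S,\ \ |h|\le2\operatorname{diam}S).$$

Shrinking the ball and $\delta_0$ further gives (i).

Fix $x_0\in S(Q,\delta)$, if this set is nonempty. Let $U$ be spanned by $r$ orthonormal eigenvectors of $A-H(x_0)$ with eigenvalues at least $c_0$. Consider $x,x'\in S(Q,\delta)$ with $x'-x\in U$ and $\ell:=|x'-x|\ge4\delta$. Let $y,y'$ be the corresponding minimizers, and put $z=y'-y$ and $\bar y=(y+y')/2$.

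The component of $z$ in $U$ has length at least $\ell/2$, and its component in $U^\perp$ has length at most $2\delta$. The vectors $z$, $y-x$, $y'-x$ and $\bar y-x$ all have length at most $2\ell$. Expanding $D=Q-\phi\ge0$ around $x$ gives

$$
\begin{aligned}
2\delta^2&\ge D(y)+D(y')-2D(\bar y)\\
&\ge\tfrac14z^\top(A-H(x))z-16\eta\ell^2\\
&\ge\tfrac{c_0}{16}\ell^2-L\delta^2-17\eta\ell^2=\tfrac{c_0}{32}\ell^2-L\delta^2 .
\end{aligned}
$$

Every slice of $S(Q,\delta)$ parallel to $U$ thus has diameter at most $C\delta$. Since $S$ is bounded, Fubini's theorem yields (ii). ∎

## 3. Lower bounds on the gap

### 3.1. Lower bound theorem

**Proposition 1.** Suppose that Assumption 1 holds and that $r:=\underline\rho\ge1$. There is $c>0$ with the following property. For any quadratics $Q_1,\dots,Q_M\ge\phi$ and any points $t_1,\dots,t_M$, there is a smooth, compactly supported $\zeta\ge0$ that vanishes near each $t_m$ and satisfies

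$$\|\nabla^2\zeta\|\le1,\qquad \phi+\zeta\le\min_mQ_m,\qquad \Big|\int f\,(e^{-\phi}-e^{-\phi-\eta\zeta})\Big|\ge c\,\eta\,M^{-2/r}\quad(0<\eta\le1).$$

In particular, $\underline E_M\ge cM^{-2/\underline\rho}$. If $\overline\rho\ge1$, the symmetric statement holds for quadratics $q_m\le\phi$ and the perturbation $-\zeta$, and $\overline E_M\ge cM^{-2/\overline\rho}$.

*Proof.* Take $S$ from Lemma 3 and set $\delta=c_1M^{-1/r}$. Remove from $S$ the sets $S(Q_m,\delta)$ and the closed balls of radius $\delta$ around the $t_m$. These have total measure at most $CM\delta^r$, so for small $c_1$ at least half of $S$ remains. A maximal $2\delta$-separated subset $(x_j)$ of the remainder has at least $c\delta^{-d}$ points.

Fix a nonzero smooth function $\chi$, compactly supported in the open unit ball, with $0\le\chi\le1$ and $\|\nabla^2\chi\|\le1$. Define

$$\zeta(x)=\delta^2\sum_j\chi\big((x-x_j)/\delta\big).$$

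The terms have disjoint supports, which avoid the $t_m$ and on which every $Q_m-\phi$ exceeds $\delta^2$. Moreover, $0\le\zeta\le1$ and $\int\zeta\ge c\delta^2$. The integral estimate follows from Lemma 3(i) and the inequality $1-e^{-z}\ge z/2$ on $[0,1]$. Since $\underline C\le e^{-\phi-\zeta}$, it also bounds $\underline E_M$.

For the other side, apply Lemma 3 to $-\phi$ and use $e^z-1\ge z$. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. If $d=1$, then $\underline E_M\ge cM^{-2}$ and $\overline E_M\ge cM^{-2}$. If $d\ge2$, there is an integer $a\in\{1,\dots,d-1\}$, depending only on $\phi$, such that

$$(\forall M\ge1)\qquad \underline E_M\ge cM^{-2/a},\qquad \overline E_M\ge cM^{-2/(d-a)} .$$

In every dimension, $G_M\ge cM^{-2/\lceil d/2\rceil}$.

*Proof.* Combine Lemma 2 with Proposition 1. For $d\ge2$, take $a=\min(\underline\rho,d-1)$, so that $\underline\rho\ge a$ and $\overline\rho\ge d-a$. One of the integers $a$ and $d-a$ is at least $\lceil d/2\rceil$. ∎

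### 3.2. Discussion

One could try to extract more from the Gaussians than their envelopes, for example by using convexity or higher derivatives at the tangency points. For targets strictly inside the known curvature bounds, the same barrier applies.

**Corollary 1.** Let $\phi\in C^2$ satisfy Assumption 2 and $(\nu+\eta)I\preceq\nabla^2\phi\preceq(\beta-\eta)I$, where $\nu>0$ and $0<\eta\le1$. Fix $M$ points and quadratics $q_m\le\phi\le Q_m$ for $1\le m\le M$. Suppose that an interval contains $\int fe^{-\tilde\phi}$ for every $\tilde\phi\in C^2$ that agrees with $\phi$ near these points and satisfies

$$\nu I\preceq\nabla^2\tilde\phi\preceq\beta I,\qquad \max_m q_m\le\tilde\phi\le\min_m Q_m.$$

Then its length is at least $c\eta M^{-2/\lceil d/2\rceil}$, where $c$ does not depend on the points or the quadratics.

*Proof.* Apply Proposition 1 on the side with the larger contact dimension. Both $\phi$ and the resulting function $\phi\pm\eta\zeta$ are admissible. ∎

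**Remark 1 (constant curvature).** Let $\phi\in C^2$ satisfy Assumptions 1 and 2. Suppose that all the $Q_m$ have the same Hessian $A$, with $A\succeq\nabla^2\phi$ everywhere, as in [1, Assumption 4]. Then the error is at least $cM^{-2/d}$, the order found in [4].

Indeed, suppose first that $A-\nabla^2\phi$ is singular everywhere. By Sard's theorem, the gradient of the convex function $\frac12x^\top Ax-\phi$ has a range of measure zero. This range contains the interior of its convex hull [14, §§23–24], so it lies in a hyperplane. Every line normal to that hyperplane is then Gaussian, which is excluded.

Hence there is a ball on which the nonnegative functions $Q_m-\phi$ are uniformly strongly convex. In this ball, each set $\{Q_m-\phi\le\delta^2\}$ has diameter $O(\delta)$. For $\delta=cM^{-1/d}$, these sets cover at most half of the ball, and the claim follows.

## 4. Construction of targets attaining the bounds

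### 4.1. Selection of the Gaussians

**Lemma 4.** Suppose that Assumption 1 holds. Let $(e^{-Q_\theta})$ be a measurable family of Gaussian minorants of $\pi$, indexed by a probability space $(\Theta,\mu)$. Suppose that there are $s>0$ and a function $K(x)=C(1+|x|)^p\ge1$ such that

$$\mu\{\theta:\ |Q_\theta(x)-\phi(x)|\le K(x)\delta^2\}\ \ge\ \delta^s/K(x)\qquad(x\in\mathbb R^d,\ 0<\delta\le1).\tag{1}$$

Then $\underline E_M\le CM^{-2/s}$, and this bound is achieved by members of the family. The same holds for majorants and $\overline E_M$.

*Proof.* Draw $M$ independent indices with law $\mu$, and put $D=\min_m|Q_{\theta_m}-\phi|$. By (1),

$$\mathbb E\min(1,D(x))\le K(x)\int_0^1e^{-M\delta^s/K(x)}\,2\delta\,d\delta\le CK(x)^{1+2/s}M^{-2/s}.$$

For minorants, $\pi-\underline C\le\pi\min(1,D)$. Integrate against $|f|$ and choose an outcome no worse than the mean.

For majorants, add one fixed member $e^{-q}$ of the family to the sample. Then $\overline C-\pi\le e^{-q}\min(1,D)$, and we conclude in the same way. The additional Gaussian changes only the constant. ∎

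### 4.2. A function that is an envelope in two ways

A Dupin cyclide is a surface enveloped by two one-parameter families of spheres [10]. We need an analogue for quadratics, defined on all of $\mathbb R^d$, with one family on each side. For $u\in\mathbb R^p$ and $v\in\mathbb R$, let

$$g(u,v)=\sqrt{(1+|u|^2)(1+v^2)}.$$

The upper family is indexed by $\theta\in\mathbb R$:

$$g^+_\theta=\tfrac12\big[e^{\theta}(1+|u|^2)+e^{-\theta}(1+v^2)\big]=g\cosh(\theta-\sigma),\qquad \sigma=\tfrac12\log\frac{1+v^2}{1+|u|^2}.\tag{2}$$

The lower family is indexed by a unit vector $\xi\in\mathbb S^{p-1}$ and an angle $\alpha\in\mathbb S^1$:

$$g^-_{\xi,\alpha}=(1-v\,\xi^\top u)\cos\alpha+(v+\xi^\top u)\sin\alpha .\tag{3}$$

The identity $(1-v\tau)^2+(v+\tau)^2=(1+\tau^2)(1+v^2)$ shows that $g^-_{\xi,\alpha}\le g$. Equality holds when $u=\tau\xi$ and $\alpha=\arctan\tau+\arctan v$.

Fix $1\le n\le d/2$. Write $d=\sum_{i=1}^n(p_i+1)$ with $p_i\ge1$, and $x=(u_1,v_1,\dots,u_n,v_n)$ with $u_i\in\mathbb R^{p_i}$. Set

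$$F(x)=\tfrac12|x|^2+\sum_{i=1}^ng(u_i,v_i).$$

Replacing each term $g$ by (2) or by (3) gives quadratics $F^+_\theta$ and $F^-_\omega$ such that

$$F=\min_{\theta\in\mathbb R^n}F^+_\theta=\max_{\omega\in\Omega}F^-_\omega,\qquad \Omega=\prod_{i=1}^n(\mathbb S^{p_i-1}\times\mathbb S^1),\qquad\dim\Omega=d-n.\tag{4}$$

All these quadratics are convex, since $|v\,\xi^\top u|\le\frac12(|u|^2+v^2)$. Hence $F$ is convex. It is also real-analytic, with $\nabla F(0)=0$. Every $F_\theta^+$ touches $F$, and so does every $F^-_\omega$ with $\cos\alpha_i\ne-1$ for all $i$.

**Lemma 5.** No Gaussian line of $F$ passes through the point $t^*$ given by $u_i=0$ and $v_i=1$ for all $i$.

*Proof.* Parametrize a line through $t^*$ by $u_i=\tau w_i$ and $v_i=1+\tau z_i$. On this line, the $i$th term $g$ equals $\sqrt{P_i(\tau)}$, where

$$P_i(\tau)=(1+\tau^2|w_i|^2)\big(1+(1+\tau z_i)^2\big).$$

Each factor has only simple complex roots. Those of the first factor are purely imaginary, and those of the second are not. Thus all roots of $P_i$ are simple. Since the direction of the line is nonzero, some $P_i$ has a root $\tau_0$.

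Continue $\sum_i\sqrt{P_i}$ analytically along a loop based at $0$ that winds once around $\tau_0$ and around no other root. The terms with $P_i(\tau_0)=0$ change sign, and the others are unchanged. The value at $0$ therefore strictly decreases, so the sum is not a polynomial. ∎

### 4.3. Sharpness theorem

**Theorem 2.** Let $d\ge2$, $a\in\{1,\dots,d-1\}$ and $\kappa>1$. There is a real-analytic $\phi$ with $I\preceq\nabla^2\phi\preceq\kappa I$, satisfying Assumptions 1 and 2, such that for every nonzero polynomial $f$,

$$\underline E_M\asymp M^{-2/a},\qquad \overline E_M\asymp M^{-2/(d-a)} .$$

These orders are achieved by tangent Gaussians with curvature matrices between $I$ and $\kappa I$. For $a=\lceil d/2\rceil$, we obtain $G_M\asymp M^{-2/\lceil d/2\rceil}$.

*Proof.* Take $F$ as above with $n=\min(a,d-a)$. Its Hessian is unbounded, so we first regularize it in a way that preserves (4).

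**Step 1: regularization.** For a convex function $P$ and $\lambda>0$, consider the Moreau envelope

$$\widehat P(x)=\min_y\Big\{P(y)+\frac{|x-y|^2}{2\lambda}\Big\}.$$

This operation preserves order. It maps convex quadratics to quadratics with Hessians between $0$ and $I/\lambda$.

For $P=F$, the minimizer $y=y(x)$ solves $y+\lambda\nabla F(y)=x$. It is analytic in $x$ by the implicit function theorem. It satisfies $|y(x)|\le|x|$, because $y^\top\nabla F(y)\ge0$. Thus $\widehat F$ is analytic, and

$$0\preceq\nabla^2\widehat F(x)=\nabla^2F(y)\big(I+\lambda\nabla^2F(y)\big)^{-1}\preceq I/\lambda .$$

Convexity gives $F-\frac\lambda2|\nabla F|^2\le\widehat F\le F$, so $\widehat F\to F$ locally uniformly as $\lambda\to0$. By Lemmas 1 and 5, we can fix $\lambda$ such that $\widehat F$ has no Gaussian line through $t^*$.

Tangency is preserved as well. If a convex quadratic $P$ has the same value and gradient as $F$ at $y$, then $y$ solves both minimization problems at $x=y+\lambda\nabla F(y)$. Hence $\widehat P(x)=\widehat F(x)$.

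**Step 2: the upper family.** Fix $x$ and let $y=y(x)$. Let $\sigma_i$ be the value of $\sigma$ in (2) on the $i$th block of $y$, so that $|\sigma_i|\le\log(1+|x|)$. If $\max_i|\theta_i-\sigma_i|\le\delta\le1$, then

$$0\le\widehat{F^+_\theta}(x)-\widehat F(x)\le F^+_\theta(y)-F(y)\le n(1+|x|^2)\delta^2 .$$

Under the density $2^{-n}e^{-\sum_i|\theta_i|}$, this cube of parameters has probability at least $c\delta^n(1+|x|)^{-n}$. This is an estimate of the form (1) with $s=n$.

**Step 3: the lower family.** The coefficients of the quadratic $\widehat{F^-_\omega}$ are smooth in $\omega$, because $I+\lambda\nabla^2F^-_\omega\succeq I$. For fixed $x$, consider the function

$$\omega\longmapsto\widehat F(x)-\widehat{F^-_\omega}(x)$$

on the compact manifold $\Omega$. It is smooth and nonnegative, and its second derivatives are bounded by $C(1+|x|^2)$. By (4) and Step 1, it vanishes somewhere. It is therefore at most $C(1+|x|^2)\delta^2$ on a geodesic ball of radius $\delta$. Under the uniform measure on $\Omega$, this ball has probability at least $c\delta^{d-n}$. We obtain (1) with $s=d-n$. The non-tangent members form a null set, which we discard.

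**Step 4: conclusion.** Define

$$\phi=\begin{cases}\frac12|x|^2+(\kappa-1)\lambda\widehat F,& a\le d/2,\\[2pt] \frac\kappa2|x|^2-(\kappa-1)\lambda\widehat F,& a>d/2.\end{cases}$$

Apply the same transformation to both families of quadratics. In the second case, the two families change sides. All Hessians now lie between $I$ and $\kappa I$, and the Gaussian lines are unchanged. Lemma 4 gives the two upper bounds.

Proposition 1 then forces $\underline\rho\le a$ and $\overline\rho\le d-a$. By Lemma 2, both are equalities. A second use of Proposition 1 gives the matching lower bounds. ∎

**Remark 2.** If a bounded Hessian is not required, Step 1 can be omitted. The explicit planar target

$$\pi(x)=\exp\Big(-|x|^2-\sqrt{(1+x_1^2)(1+x_2^2)}\Big)$$

thus has $G_M\asymp M^{-2}$, the same order as in dimension one.

## 5. Stability of the gain under perturbation

The targets of Theorem 2 rest on exact identities. We now ask how much gain is compatible with arbitrary small perturbations.

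Fix a closed ball $B$ of positive radius. Let $X$ be the Banach space of $C^4$ functions on $\mathbb R^d$ that vanish outside $B$. Define

$$k_d=\max\{k\in\mathbb Z_{\ge0}:\ k^2+9k+2\le6d\},\qquad k'_d=\max\{k\in\mathbb Z_{\ge0}:\ k^2+15k+2\le6d\}.$$

Both numbers equal $\sqrt{6d}-O(1)$, and $k_d'\ge3$ when $d\ge10$.

**Theorem 3.**

(i) Let $\phi_0\in C^4$ satisfy Assumption 1. For every $\psi$ in an open dense subset of $X$, the potential $\phi=\phi_0+\psi$ satisfies

$$\min(\underline E_M,\overline E_M)\ge cM^{-2/(d-k_d)} .$$

(ii) Let $d\ge10$ and $\kappa>1$. There is $\phi_0\in C^\infty$ such that, for every $\psi$ in a neighborhood of $0$ in $X$, the potential $\phi=\phi_0+\psi$ satisfies $I\preceq\nabla^2\phi\preceq\kappa I$ and

$$G_M\le CM^{-2/s},\qquad s=d+1-k_d'/2<d .$$

Part (ii) uses quadratics that have fourth-order contact with the potential in $k_d'-2$ directions. They are provided by the following lemma, proved in Appendix A.

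**Lemma 6.** Let $d\ge10$ and $k=k'_d$. There are $\Phi_0\in C^\infty(\mathbb R^d)$, a neighborhood $\mathcal N$ of $0$ in $X$ and a constant $C$ with the following property. Let $\Phi=\pm(\Phi_0+\psi)$, with $\psi\in\mathcal N$ and either sign. Then there are a bounded Lipschitz map $\Gamma:\mathbb R^d\to\mathbb R^{(d-k+2)\times d}$ and quadratics $W_t$, continuous in $t\in\mathbb R^d$, such that $\|\nabla^2\Phi\|\le C$, $\|\nabla^2W_t\|\le C$ and

$$0\le W_t(t+h)-\Phi(t+h)\le C\big(|\Gamma(t)h|^2+|h|^4\big)\qquad(t,h\in\mathbb R^d).\tag{5}$$

*Proof of Theorem 3.* (i) Put $k=k_d+1\le d$, so that $k(d-k)<\binom{k+2}3$. Consider the pairs $(V,T)$ in which $V$ is a $k$-dimensional subspace and $T$ is a cubic form vanishing on $V$. They form a vector bundle over the Grassmannian, of total dimension

$$\binom{d+2}3+k(d-k)-\binom{k+2}3<\binom{d+2}3 .$$

The set $\mathcal Z$ of cubic forms that occur in such pairs therefore has measure zero. It is closed, because the Grassmannian is compact.

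Let $t_0$ be the center of $B$. The map $\psi\mapsto D^3(\phi_0+\psi)(t_0)$ is continuous, affine and onto the space of cubic forms. Its value thus lies outside $\mathcal Z$ for $\psi$ in an open dense set. For such $\psi$, we have $D^3\phi(t)\notin\mathcal Z$ for all $t$ near $t_0$.

If $R_t$ has one sign on a subspace, its cubic term vanishes there. Hence $\underline\rho\ge d-k_d$ and $\overline\rho\ge d-k_d$, and Proposition 1 applies.

(ii) Take $\phi=\frac{1+\kappa}4|x|^2+\gamma(\Phi_0+\psi)$ with $\psi\in\mathcal N$. Choose $\gamma>0$ so that $\gamma C\le(\kappa-1)/2$, where $C$ is the constant of Lemma 6. The two signs in that lemma give tangent quadratics on both sides of $\phi$. Their Hessians, and that of $\phi$, lie between $I$ and $\kappa I$.

Fix $x$ and $\delta\in(0,1]$. Consider the points $t=x-h$ with

$$|h|\le\sqrt\delta,\qquad|\Gamma(x)h|\le\delta .$$

The matrix $\Gamma(x)$ is bounded, and its kernel has dimension at least $k-2$, where now $k=k'_d$. These points therefore fill a set of volume at least $c\,\delta^{(k-2)/2}\delta^{d-k+2}=c\delta^s$.

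Since $\Gamma$ is Lipschitz, they also satisfy $|\Gamma(t)h|\le C\delta$. By (5), the error at $x$ is at most $C\delta^2$. Thus (1) holds on both sides when $t$ has density proportional to $(1+|t|)^{-d-1}$. Lemma 4 completes the proof, with the neighborhood $\gamma\mathcal N$. ∎

## 6. Application to Bayesian logistic regression

The experiments in [1] integrate monomials against a logistic posterior $p$ and against $p^2/q$, where $q$ is a Gaussian proposal. When the proposal is wide enough for Gaussian majorants of $p^2/q$ to exist, both potentials have the form

$$\phi(x)=Q_0(x)+\gamma\sum_{j=1}^J\log\big(1+e^{y_jw_j^\top x}\big).\tag{6}$$

Here $Q_0$ is a quadratic with positive definite Hessian, $\gamma>0$, and $y_j\in\{-1,1\}$.

**Corollary 2.** If the features $w_j$ span $\mathbb R^d$, the target (6) satisfies $\overline E_M\asymp G_M\asymp M^{-2/d}$.

*Proof.* The sum in (6) has a positive definite Hessian and grows at most linearly. Hence $R_t(\tau h)\to-\infty$ as $\tau\to\infty$, for every $t$ and every $h\ne0$. Thus $\overline\rho=d$, and Proposition 1 gives the lower bound.

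The Hessian of $\phi$ lies between two positive multiples of $I$. The tangent quadratics at $t$ with these constant curvatures have error $O(|x-t|^2)$ at $x$. Lemma 4 applies with $s=d$ and with a density proportional to $(1+|t|)^{-d-1}$. ∎

For these targets, the restriction to power diagrams costs at most a constant factor in the best achievable gap. In dimension one, [1, Table 2] reports 11, 34 and 104 tangency points for relative precisions $10^{-2}$, $10^{-3}$ and $10^{-4}$. This is consistent with the order $M^{-2}$, which no other choice of points or curvatures can improve.

## 7. Conclusion

Under Assumptions 1 and 2, free curvature can improve the order of Gaussian envelope bounds from $M^{-2/d}$ to $M^{-2/\lceil d/2\rceil}$, and no further. For $d\ge2$, the optimal pairs of orders for the two envelopes correspond exactly to the splittings of $d$ into two positive integers. The largest reduction of $d$ that is stable in the sense of Theorem 3 lies between $\frac12\sqrt{6d}-O(1)$ and $\sqrt{6d}$.

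We have not closed this factor of two. We have also not addressed the cost of integration: with varying curvature, the cells of the envelopes are bounded by quadrics, so fewer Gaussians need not mean a shorter running time.

## Appendix A. Proof of Lemma 6

Write $x=(u,v,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^m$, with $m=d-2k$. We write $t=(t_u,t_v,t_z)$ and $h=(h_u,h_v,h_z)$ accordingly. The definition of $k_d'$ gives $km\ge\binom{k+2}3$.

Hochster and Laksov [13] proved that, for $m$ generic complex quadratic forms $N_j$ in $k$ variables, the products $u_iN_j(u)$ span a space of dimension $\min\{km,\binom{k+2}3\}$. Real points are Zariski dense. We can therefore choose real $N_j$ such that every real cubic form in $k$ variables equals $\sum_j\ell_jN_j$ for some real linear forms $\ell_j$. Set

$$T(x)=\sum_{j=1}^mz_j\big(N_j(u)+N_j(v)\big).$$

Choose a smooth cutoff $\chi(|x|^2)$ that equals $1$ near $B$ and vanishes for $|x|\ge R_0$. For $\psi\in X$ with $\|\psi\|_{C^4}\le\varepsilon_0\le1$, define

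$$\Psi=\chi(|x|^2)T+\psi,\qquad b(u)=\sqrt{1+|u|^2},\qquad\Phi=b(u)-b(v)+\eta\Psi .$$

The numbers $\varepsilon_0$ and $\eta$ are fixed below. The constants in Steps 1 and 2 do not depend on $\psi$ or $\eta$. The function $\Phi_0$ corresponds to $\psi=0$, and $\mathcal N$ is the open ball of radius $\eta\varepsilon_0$ in $X$.

The function $-\Phi$ has the same form, after exchanging $u$ and $v$ and changing the signs of the $N_j$ and of $\psi$. It suffices to treat $\Phi$, and to take $\varepsilon_0$ and $\eta$ small enough for both signs.

**Step 1: cancelling the cubic term.** For a matrix $\Lambda\in\mathbb R^{m\times k}$ and a cubic form $T'$ on $\mathbb R^d$, consider the cubic form

$$w\longmapsto(T+T')(w,0,\Lambda w)\qquad(w\in\mathbb R^k).$$

It is zero at $(\Lambda,T')=(0,0)$. Its derivative in $\Lambda$ at that point is $\Lambda\mapsto\sum_j(\Lambda w)_jN_j(w)$, which is onto. The implicit function theorem gives a smooth map $\Lambda_*(T')$, defined near $0$, with $\Lambda_*(0)=0$, for which this cubic form vanishes.

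Put $\Lambda(t)=\Lambda_*(\frac16D^3\psi(t))$. For small $\varepsilon_0$, this map is well defined and Lipschitz, has norm at most $1$, and vanishes outside $B$. Define

$$\Gamma(t)h=\left(h_v,\ \ h_z-\Lambda(t)h_u,\ \ \frac{t_u^\top h_u}{b(t_u)},\ \ \frac{\nabla_uT(t)^\top h_u}{1+|t|^2}\right)\in\mathbb R^{d-k+2}.$$

Then $\Gamma$ is bounded and Lipschitz. Let $J_t(h)$ be the cubic Taylor term of $\Psi$ at $t$. We claim that

$$|J_t(h)|\le C|\Gamma(t)h|\,|h|^2 .\tag{7}$$

Let $h'=(h_u,0,\Lambda(t)h_u)$. Then $|h-h'|\le|\Gamma(t)h|$ and $|h'|\le2|h_u|$. The difference $|J_t(h)-J_t(h')|$ is thus bounded as in (7), and it remains to bound $J_t(h')$.

If $t\in B$, then $J_t(h')=0$ by construction. If $t\notin B$, then $h'=(h_u,0,0)$, and for small $w$,

$$\Psi\big(t+(w,0,0)\big)=\chi\big(|t|^2+2t_u^\top w+|w|^2\big)\Big(T(t)+\nabla_uT(t)^\top w+\sum_jt_{z,j}N_j(w)\Big).$$

Every cubic term in the expansion contains $t_u^\top w$ or $\nabla_uT(t)^\top w$ as a factor. All terms vanish for $|t|>R_0$, so the coefficients and the denominators in $\Gamma$ need only be bounded for $|t|\le R_0$. This proves (7).

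**Step 2: absorbing the remainder.** Let $\Pi_t(h)$ be the second-order Taylor polynomial of $\Psi$ at $t$, and put $\mathcal R_t(h)=\Psi(t+h)-\Pi_t(h)$. We have $|\mathcal R_t(h)|\le C|h|^2$. By (7), we also have $|\mathcal R_t(h)|\le C(|\Gamma(t)h|^2+|h|^4)$. Since $|h|\le2|h_u|+|\Gamma(t)h|$, it follows that

$$|\mathcal R_t(h)|\le C\Big(|\Gamma(t)h|^2+\min\big(|h_u|^2,|h_u|^4\big)\Big).\tag{8}$$

The slack in the half-quadratic bound for $b$ is

$$\Delta_t(h):=\frac{b(t_u+h_u)^2+b(t_u)^2}{2b(t_u)}-b(t_u+h_u)=\frac{\big(2t_u^\top h_u+|h_u|^2\big)^2}{2b(t_u)\big(b(t_u+h_u)+b(t_u)\big)^2}.$$

It satisfies $0\le\Delta_t(h)\le4|\Gamma(t)h|^2+|h|^4$. We claim that, for some constant $C_0$,

$$|\mathcal R_t(h)|\le C_0\big(\Delta_t(h)+|\Gamma(t)h|^2\big)\qquad(t,h\in\mathbb R^d).\tag{9}$$

First let $|t|\le2R_0+3$. If $|t_u^\top h_u|\ge|h_u|^2/4$, then $|h_u|^4\le C|\Gamma(t)h|^2$. Otherwise, $\Delta_t(h)\ge c|h_u|^4/(1+|h_u|^2)$. In both cases, (8) implies (9).

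Now let $|t|>2R_0+3$. Then $\Lambda(t)=0$ and $\mathcal R_t(h)=\Psi(t+h)$. This quantity is bounded, and it vanishes unless $|t+h|\le R_0$. Suppose that $|t+h|\le R_0$ and $|\Gamma(t)h|\le1$. Then $|(t_v,t_z)|\le R_0+1$, and

$$|t_u|^2-R_0|t_u|\le|t_u^\top h_u|\le1+|t_u| .$$

Hence $|t_u|\le R_0+2$, which contradicts $|t|>2R_0+3$. Thus $|\Gamma(t)h|>1$ wherever $\mathcal R_t(h)\ne0$, and (9) follows.

**Step 3: the quadratics.** Take $0<\eta\le\min(1,1/C_0)$, and define

$$W_t(t+h)=\frac{b(t_u+h_u)^2+b(t_u)^2}{2b(t_u)}-b(t_v)-\nabla b(t_v)^\top h_v+\eta\Pi_t(h)+|\Gamma(t)h|^2 .$$

This is a quadratic in $h$, continuous in $t$. Its Hessian and that of $\Phi$ are bounded uniformly in $t$ and $\psi$. Finally,

$$W_t(t+h)-\Phi(t+h)=\Big[\Delta_t(h)+|\Gamma(t)h|^2-\eta\mathcal R_t(h)\Big]+\Big[b(t_v+h_v)-b(t_v)-\nabla b(t_v)^\top h_v\Big].$$

By (9), the first bracket lies between $0$ and $2\big(\Delta_t(h)+|\Gamma(t)h|^2\big)$. The second lies between $0$ and $\frac12|h_v|^2\le\frac12|\Gamma(t)h|^2$. This proves (5). ∎
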